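# The Price of Counting Those Who Have Left

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that honors deletion requests may still want to report how many users it has ever had. How accurate can that report be? We study this question under *deletion-as-control*, the definition of erasure due to Cohen, Smith, Swanberg and Vasudevan. Their solution uses differential privacy under continual release, so its error grows with the number of reports, whether or not anybody deletes.

We show that only deletions have a cost. We give an $(\epsilon,0)$-compliant counter that answers any number of queries and has expected maximum error $O(\log^2(2+\epsilon k)/\epsilon)$ after $k$ deletions. This is optimal once $\epsilon k$ exceeds a constant. A counter that is differentially private with respect to the departures needs error $\Omega(k)$ in the same setting. For fixed small $\epsilon,\delta>0$, the optimal root mean squared error is $\Theta(\log k)$. The upper bounds extend to sums of vectors.

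Our controller lets observers see when its estimate is refreshed, but does not itself remember when this happened. Its simulator is built from a queue run backwards in time.

## 1 Introduction

Many statistics describe everyone who has ever used a service: accounts opened, articles read, money donated. A right to erasure leaves the operator with an awkward choice. If it subtracts each departing user, the statistic drifts away from the truth. If it keeps the exact total, it keeps a trace of every person who asked to be forgotten.

Cohen, Smith, Swanberg and Vasudevan [CSSV23] give a definition that leaves room between these options. Deletion-as-control places no limit on what others see while Alice is a user. Once she deletes, the controller's state must be explainable from the other parties' messages and a plausible random tape. They show that pan-private algorithms meet this requirement, and use one to maintain usage statistics.

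That solution provides more than the definition demands, since it also hides Alice from observers. We ask what accuracy is possible if one provides only control.

### 1.1 A Touchstone Example

We isolate the statistical part of the "Public Directory + Usage Statistics" example of [CSSV23].

**All-Time Counter.** Users may join and may later delete. At any moment, anybody may read an estimate of the number of registrations so far, including deleted ones.

It is natural to count current users exactly and add a noisy count of former users. The simplest version stores the number of former users plus a single discrete Laplace variable $Z$. On every fixed message sequence, its state is differentially private with respect to former users.

This controller is not compliant. An observer reads the empty counter and learns $Z$. Alice joins if and only if $Z$ is even, and then requests deletion. The stored value is now always odd. Without Alice it is even about half the time.

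So the noise must be refreshed. Figure 1 compares the known options with ours.

| Approach | Error with $T$ reads and $k$ deletions |
|---|---|
| Subtract deleted users | $k$ |
| Pan-private tree [CSSV23] | $O(\log^{3/2}T\sqrt{\log(1/\delta)}/\epsilon)$ per read |
| Any $(0.1,0)$-differentially private count of departures [CLNSS24] | $\Omega(\min\{k,\log T\})$, maximum over reads |
| $(\epsilon,0)$-deletion-as-control, $T$ unbounded (this work) | $\Theta(\log^2(\epsilon k)/\epsilon)$, maximum over reads |

*Figure 1: Accuracy of all-time counters.*

### 1.2 Contributions

Throughout, $0<\epsilon\le 1/4$, $0\le\delta\le 1/32$, and $L=\log(2+\epsilon k)$.

**Theorem 1.1.** *There is a constant $C$ such that, for $k\ge C/\epsilon$, the best error of an all-time counter over executions of any length with at most $k$ deleted users is as follows.*

1. *Under $(\epsilon,0)$-deletion-as-control, the expected maximum error is $\Theta(L^2/\epsilon)$ and the root mean squared error is $\Theta(L^{3/2}/\epsilon)$.*
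2. *Under $(\epsilon,\delta)$-deletion-as-control with $\delta>0$, the root mean squared error is $O(L\sqrt{\log(1/\delta)}/\epsilon)$ and $\Omega(L/(\epsilon+\delta))$.*

*The controllers attaining the upper bounds do not need to know $k$.*

**A controller without a clock.** At each deletion, our controller refreshes its estimate with probability $\Theta(\epsilon)$. It never refreshes at any other time. Differential privacy forbids this, because a refresh proves that somebody has just left. Deletion-as-control permits it, provided the resulting state could also have come from a slightly earlier refresh.

The difficulty is that the environment sees all past refreshes and chooses when Alice deletes. If the simulator simply inserted one extra refresh, many stopping points would lead to the same simulated tape, and their probabilities would add up. We instead couple the real refreshes to a second sequence that runs slightly ahead. The two are the output and input of a stationary queue. By Burke's theorem, the lead is independent of everything the environment has seen.

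**Recovering privacy from control.** Although compliant counters need not be private, we can extract a private mechanism from any purely compliant one. A counter that tolerates $k$ deletions yields a differentially private counter for $\Theta(\epsilon k)$ time steps, with comparable error. Recent lower bounds for private counting then show that our controller is optimal.

**A lower bound for approximate compliance.** For $\delta>0$ we give a direct argument, which extends the parity attack above to every linear function of the answers.

### 1.3 Prior Work

**Definitions of deletion.** Deletion-as-confidentiality [GGV20] hides a deleted user from all observers. A counter satisfying it is differentially private with respect to departures, so the third row of Figure 1 applies to it. Machine unlearning [CY15] aims at statistics of the remaining data. Recent work studies the privacy of the users who remain [CKNS26] and combines unlearning with continual privacy [KKMNS26]. We know of no earlier lower bound on accuracy under deletion-as-control.

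**Continual counting.** The tree mechanism is due to Dwork, Naor, Pitassi and Rothblum [DNPR10] and Chan, Shi and Song [CSS11]. We use the former's pan-private representation of the noise and the latter's doubling technique. The closest algorithm to ours is that of Dwork, Naor, Reingold and Rothblum [DNRR15]. They run a tree over privately chosen segments of a stream and obtain error $O(\log T+\log^2k)$ for $k$ events and fixed $\epsilon$.

Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS24, Theorem 5] show that the dependence on $T$ is necessary. If $k\le\frac12\log T$ and $\delta\le 1/(100k)$, every $(0.1,\delta)$-private online counter has maximum error $\Omega(k)$ with constant probability. Theorem 1.1 shows that deletion-as-control escapes this bound.

**Techniques.** Our simulator uses the discrete-time form of Burke's theorem [Bur56, HB76]. The lower bounds use Drucker's method for predicting the average of an arbitrary bounded sequence [Dru13], averaging over inputs to obtain input-independent noise [BDKT12], and the singular values of the prefix-sum matrix [HUU23].

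### 1.4 Paper Structure

Section 2 fixes the model. Section 3 proves the upper bounds in Theorem 1.1. Sections 4 and 5 prove the pure and approximate lower bounds. The appendices prove two lemmas used by the simulator.

## 2 Deletion-as-control and All-Time Statistics

### 2.1 The definition

Write $U\approx_{\epsilon,\delta}V$ if $\Pr[U\in F]\le e^\epsilon\Pr[V\in F]+\delta$ for every event $F$, and likewise with $U$ and $V$ exchanged.

A controller $\mathsf C$ with a uniform, read-once random tape $R$ interacts with an environment $\mathsf E$ and a data subject $\mathsf Y$. The subject has one channel to $\mathsf C$, the environment has arbitrarily many, and the two may communicate freely. The execution ends when $\mathsf C$ has processed the subject's first $\mathsf{delete}$.

Let $s$ be the final state and $q$ the sequence of messages from $\mathsf E$ to $\mathsf C$. If the execution never ends, then $s=\bot$ and $q$ is empty. Let $\mathsf C(q;r)$ be the state reached on messages $q$ with tape $r$.

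**Definition 2.1** ([CSSV23]). $\mathsf C$ satisfies *$(\epsilon,\delta)$-deletion-as-control*, or is *$(\epsilon,\delta)$-compliant*, if there is a simulator such that, for all $\mathsf E$ and $\mathsf Y$, the tape $R'=\mathsf{Sim}(q,R,s)$ satisfies:

1. $R'\approx_{\epsilon,\delta}R$;
2. with probability at least $1-\delta$, either $\mathsf C(q;R')=s$ or $s=\bot$.

By averaging, it suffices to check deterministic $\mathsf E$ and $\mathsf Y$.

We adopt the following conventions. Controllers initialize before the first message, reply on the channel that activated them, and keep no memory outside their state. Each activation halts with probability one, which allows exact sampling of noise. Since a controller cannot recognize the subject's channel, compliance must hold for every assignment of distinct IDs to channels.

### 2.2 Functionality and error

An *all-time sum* accepts three messages.

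- $\mathsf{join}(a)$ registers the sender with contribution $a\in\mathbb Z^d$, where $\|a\|\le\Delta$ for a positive integer $\Delta$. A sender who is already registered contributes nothing more.
- $\mathsf{delete}$ ends the sender's registration, if there is one. In that case we call it a *departure*.
- $\mathsf{read}$ returns an integer estimate of the sum of all contributions ever registered.

A user who returns after deleting is counted again, as in [CSSV23]. A *counter* is the case $d=1$ with every contribution equal to $1$.

Consider all finite message sequences, fixed in advance, with at most $k$ departures. Let $\mathrm{err}_{\max}(k)$ be the supremum, over these sequences, of the expected largest absolute error of a read. Let $\mathrm{err}_{\rm rms}(k)$ be the supremum, over these sequences and their reads, of the root mean squared error. For vectors, we evaluate each measure coordinate by coordinate and take the worst. Neither measure limits the number of reads or users.

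## 3 All-Time Sums without a Clock

We measure contributions in $\ell_1$ when $\delta=0$ and in $\ell_2$ when $\delta>0$.

**Theorem 3.1.** *Algorithm 1 satisfies $(\epsilon,\delta)$-deletion-as-control. For every $k$:*

1. *if $\delta=0$, then $\mathrm{err}_{\max}(k)=O(\Delta L^2/\epsilon)$ and $\mathrm{err}_{\rm rms}(k)=O(\Delta L^{3/2}/\epsilon)$;*
2. *if $\delta>0$, then $\mathrm{err}_{\max}(k)=O(\Delta L^{3/2}\sqrt{\log(1/\delta)}/\epsilon)$ and $\mathrm{err}_{\rm rms}(k)=O(\Delta L\sqrt{\log(1/\delta)}/\epsilon)$.*

This covers, for example, all-time histograms and the sufficient statistics for least squares on bounded, discretized data.

### 3.1 The controller

Let $M=\lceil 90/\epsilon\rceil$ and $p=1/M$.

**Noise.** For an integer $n\ge1$, let $\ell(n)=\lfloor\log_2n\rfloor$. *Level $\ell$* is the integer interval $[2^\ell,2^{\ell+1})$. It carries one random vector $Z_\ell$, and one random vector $W_I$ for each dyadic interval $I$ properly contained in it. All coordinates of all these vectors are independent. At level $\ell$, a coordinate equals $z\in\mathbb Z$ with probability proportional to

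$$
\exp\Big(-\frac{|z|}{(\ell+1)\Delta M}\Big)\quad\text{if }\delta=0,
\qquad
\exp\Big(-\frac{z^2}{2\sigma_\ell^2}\Big)\quad\text{if }\delta>0.
$$

Here $\sigma_\ell^2=2g(\ell+1)\Delta^2M^2$ and $g=\lceil\ln(1/\delta)\rceil+3$. Both laws can be sampled exactly [CKS20]. Write $\zeta$ for the whole family of noise vectors, and put

$$
\bar Z_n=\sum_{\ell\le\ell(n)}Z_\ell,\qquad N_n=\bar Z_n+\sum_{I\ni n}W_I .
$$

**Schedule.** The *schedule* is a sequence $(j_0,X_1,X_2,\dots)$ of independent variables, also independent of $\zeta$. Here $\Pr[j_0=j]=\frac14(\frac34)^{j-1}$ for $j\ge1$, and each $X_t$ is Bernoulli$(p)$.

A *prefix* $c=(j_0,X_1,\dots,X_t)$ has length $t$, probability $P(c)$, and *index* $j(c)=j_0+\sum_{i\le t}X_i$. Let $u(c)$ be the last $i\le t$ with $X_i=1$, or $0$ if there is none.

> **Algorithm 1.** The state is a canonical encoding of the sorted list of registered users and their contributions, together with $(j,\,y,\,S,\,(W_I)_{I\ni j+1})$. Everything else is erased after each step.
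>
> **Initialize.** Draw $j=j_0$. Draw all $Z_\ell$ with $\ell\le\ell(j+1)$ and all $W_I$ with $\min I\le j+1$. Set $y=N_j$ and $S=\bar Z_{j+1}$.
>
> **On $\mathsf{join}(a)$.** If the sender is not listed, list her with contribution $a$.
>
> **On $\mathsf{read}$.** Return $y$ plus the sum of the listed contributions.
>
> **On $\mathsf{delete}$ from a listed user with contribution $a$.** Remove her entry and set $S\leftarrow S+a$. Draw the next coin $X_t$. If it is $1$, *refresh*:
> 1. Set $j\leftarrow j+1$, and then $y\leftarrow S+\sum_{I\ni j}W_I$.
> 2. If $j+1$ is a power of two, draw $Z_{\ell(j+1)}$ and add it to $S$.
> 3. Erase each $W_I$ with $j+1\notin I$, and draw each $W_I$ with $\min I=j+1$.
>
> Other messages have no effect. All replies except those to reads are empty.

Let $D_t$ be the total contribution of the first $t$ departures. By induction, after $t$ departures with prefix $c$, the state apart from the list is

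$$
\big(j,\ \ D_{u(c)}+N_j,\ \ D_t+\bar Z_{j+1},\ \ (W_I)_{I\ni j+1}\big),\qquad j=j(c). \tag{1}
$$

In particular, the controller stores neither $t$ nor the time of its last refresh.

### 3.2 The simulator

For $n\ge1$ and $a\in\mathbb Z^d$, define a translation $H_n(a)$ of $\zeta$. It adds $a$ to $Z_{\ell(n)}$, and subtracts $a$ from $W_I$ for each $I$ in the binary decomposition of $[2^{\ell(n)},n)$. Thus:

- it changes at most $\ell(n)+1$ vectors, all at level $\ell(n)$;
- it leaves $N_i$ unchanged for $i<n$;
- for $i\ge n$, it adds $a$ to both $N_i$ and $\bar Z_i$, and fixes every $W_I$ with $I\ni i$.

The first lemma says that such translations are hard to detect given the earlier noise. The second supplies a schedule with one extra, recent refresh. They are proved in Appendices A and B.

**Lemma 3.2.** *Let $H=\sum_rH_{n_r}(a_r)$ be a finite sum with every $n_r>j$ and $\sum_r\|a_r\|\le w\Delta$, where $1\le w\le3M$. If the event $F$ is determined by $N_1,\dots,N_j$, then every measurable $f$ with values in $[0,1]$ satisfies*
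$$
\mathbb E[\mathbf 1_Ff(\zeta+H)]\le e^{pw}\,\mathbb E[\mathbf 1_Ff(\zeta)]+\delta\Pr[F].
$$

For a function $\psi$ of the schedule, let $\psi(c)$ denote its conditional expectation given the prefix $c$. A set of prefixes is *prefix-free* if none extends another. The prefixes at which a stopping rule stops form such a set.

**Lemma 3.3** (Queue Coupling Lemma). *There is a probability kernel $K$, taking each prefix to a prefix of the same length, with these properties.*

1. *If $c$ has length $t$ and $K(c'\mid c)>0$, then $j(c')=j(c)+1$ and $t-u(c')\le M$.*
2. *For every prefix-free set $\mathcal T$ and every measurable $\psi\ge0$,*
$$
\sum_{c\in\mathcal T}\sum_{c'}P(c)\,K(c'\mid c)\,\psi(c')\le12\,\mathbb E\psi .
$$

The constant $12$ does not depend on how long the stopping rule may wait.

**Proof of compliance in Theorem 3.1.** Let $\omega$ consist of the schedule and the noise. We first describe how the simulator produces a new value $\omega'$, and convert it to a tape at the end.

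If $s=\bot$, the simulator changes nothing. Otherwise, from $q$ it computes the number $t$ of departures by the environment's users and the totals $D_0,\dots,D_t$. From $R$ it computes the prefix $c$ of length $t$ and the noise that was drawn. Put $j=j(c)$.

The index $j^*$ stored in $s$ is either $j$ or $j+1$. The simulator computes $a=S-D_t-\bar Z_{j^*+1}$. This is the subject's contribution, or $0$ if she never joined. There are two cases.

- *Quiet case, $j^*=j$.* Set $c'=c$ and $\zeta'=\zeta+H_{j+1}(a)$.
- *Refresh case, $j^*=j+1$.* Draw $c'\sim K(\cdot\mid c)$, put $b=D_t-D_{u(c')}$, and set
$$
\zeta'=\zeta+H_{j+1}(a+b)+H_{j+2}(-b).
$$

In both cases, extend $c'$ by fresh coins to obtain $\omega'$.

*The states agree.* The real and ideal lists are equal, because the subject has been removed. In the quiet case, (1) shows that both runs end in
$$
\big(j,\ D_{u(c)}+N_j,\ D_t+a+\bar Z_{j+1},\ (W_I)_{I\ni j+1}\big).
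$$
In the refresh case, the real run ends in
$$
\big(j+1,\ D_t+a+N_{j+1},\ D_t+a+\bar Z_{j+2},\ (W_I)_{I\ni j+2}\big).
$$
The ideal run has index $j+1$. Its noise satisfies $N'_{j+1}=N_{j+1}+a+b$, $\bar Z'_{j+2}=\bar Z_{j+2}+a$, and $W'_I=W_I$ for $I\ni j+2$. Since $D_{u(c')}+b=D_t$, formula (1) gives the same state.

*The randomness is plausible.* Fix deterministic $\mathsf E$ and $\mathsf Y$. A *view* is a tuple $v=(c,N_1,\dots,N_{j(c)})$. If $c$ has length $t$, the view determines all messages up to and including the request that causes departure $t+1$.

Call $v$ *terminal* if under it the subject deletes after exactly $t$ departures by the environment. Let $F_v$ be the event that $\omega$ is consistent with $v$. The events $F_v$ for terminal $v$ are disjoint. The complement $F_\infty$ of their union is the event that the execution never ends.

A terminal view determines $D_0,\dots,D_t$, the vector $a$, and a bit $\chi_v$ saying whether the subject is registered. Given $F_v$, the refresh case has probability $p\chi_v$, independently of $\zeta$.

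Let $\phi$ be the indicator of an event for $\omega$, and let $\phi(c,\zeta)$ be its average over the coins after $c$. Let $\mathbf 1_v(\zeta)$ indicate that $\zeta$ is consistent with $v$. Define
$$
m_v=P(c)\,\mathbb E[\mathbf 1_v\,\phi(c,\zeta)],\qquad
m'_v=P(c)\,\mathbb E[\mathbf 1_v\,\phi(c,\zeta+H_{j+1}(a))].
$$
With sums ranging over terminal views,
$$
\mathbb E\phi(\omega)=\mathbb E[\phi;F_\infty]+\sum_vm_v,\qquad
\mathbb E\phi(\omega')=\mathbb E[\phi;F_\infty]+\sum_v(1-p\chi_v)m'_v+\mathcal R,
$$
where $\mathcal R\ge0$ is the contribution of the refresh case. Lemma 3.2, applied with $w=1$ to $H_{j+1}(a)$ and to its negative, gives
$$
m'_v\le e^pm_v+\delta\Pr[F_v],\qquad m_v\le e^pm'_v+\delta\Pr[F_v]. \tag{2}
$$
The second inequality yields
$$
\mathbb E\phi(\omega)\le\frac{e^p}{1-p}\,\mathbb E\phi(\omega')+\delta\le e^\epsilon\,\mathbb E\phi(\omega')+\delta .
$$

For the other direction we bound $\mathcal R$. Given $v$ and $c'$, the translation in the refresh case is fixed. Lemma 3.3(1) gives $\|b\|\le M\Delta$, so Lemma 3.2 applies with $w=2M+1$:
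$$
\mathcal R\le p\,e^{2+p}\,\mathbb E_\zeta\Big[\sum_v\mathbf 1_v(\zeta)\sum_{c'}P(c)K(c'\mid c)\,\phi(c',\zeta)\Big]+\delta\sum_vp\chi_v\Pr[F_v].
$$
For fixed $\zeta$, the prefixes of the terminal views consistent with $\zeta$ form a prefix-free set. By Lemma 3.3(2), the expectation above is at most $12\,\mathbb E\phi(\omega)$. Together with the first inequality in (2), this gives
$$
\mathbb E\phi(\omega')\le e^p(1+12e^2p)\,\mathbb E\phi(\omega)+\delta\le e^{90p}\,\mathbb E\phi(\omega)+\delta .
$$
Hence $\omega'\approx_{\epsilon,\delta}\omega$.

*From variables to tapes.* The order in which Algorithm 1 draws its variables depends only on the values already drawn. Messages affect only how far it proceeds. So one fixed map, defined almost everywhere, parses $R$ into $\omega$.

Let $R'$ be a uniform tape conditioned on parsing to $\omega'$. On $F_\infty$, which is determined by $\omega$, keeping $R$ has this same conditional law. Post-processing gives $R'\approx_{\epsilon,\delta}R$.

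The simulator needs to overwrite only finitely many bits, as [CSSV23] require. Every translated vector is drawn during the ideal run, and the variables not drawn in that run are fresh. So it writes a conditionally uniform encoding of the variables drawn in the ideal run, and rerandomizes any further bits that the real run consumed. ∎

### 3.3 Accuracy

**Proof of the error bounds in Theorem 3.1.** By (1), the error of a read after $t\le k$ departures is
$$
N_{j(c)}-(D_t-D_{u(c)}).
$$
Fix a coordinate.

The second term is at most $\Delta(t-u(c))$ in absolute value. For fixed $t$, the gap $t-u(c)$ has a geometric tail and root mean square $O(M)$. To bound the largest gap, divide the coins into blocks of $M$. A run of $(r+1)M$ zeros contains $r$ whole blocks. It therefore occurs among the first $k$ coins with probability at most $(k/M)e^{-r}$. So the expected largest gap is $O(ML)$.

For the first term, condition on the schedule. Let $J$ be the index after $k$ coins, and put $\lambda=\ell(J)+1$. Each $N_n$ with $n\le J$ is a sum of fewer than $2\lambda$ independent centered variables.

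If $\delta=0$, each summand $z$ has variance $O(\lambda^2\Delta^2M^2)$ and satisfies $\mathbb Ee^{\pm z/(2\lambda\Delta M)}\le2$. Hence $N_n$ has root mean square $O(\Delta M\lambda^{3/2})$. By Jensen's inequality,
$$
\mathbb E\max_{n\le J}|N_n|\le2\lambda\Delta M\ln(2J\cdot2^{2\lambda})=O(\Delta M\lambda^2).
$$

If $\delta>0$, a summand at level $\ell$ is subgaussian with variance proxy $\sigma_\ell^2$ [CKS20]. The two bounds become $O(\Delta M\sqrt g\,\lambda)$ and $O(\Delta M\sqrt g\,\lambda^{3/2})$.

Finally, $\mathbb EJ=4+k/M$, so $\Pr[J>2^r(4+k/M)]\le2^{-r}$. It follows that $\mathbb E\lambda^\kappa=O(L^\kappa)$ for each fixed $\kappa>0$. Averaging over the schedule completes the proof. ∎

**Remark 3.4.** The bound on the maximum error depends on $\omega$ alone, so it also holds for adaptively chosen messages.

**Remark 3.5.** The controller offers no secrecy from a live observer. Someone who reads just before and just after Alice joins learns her contribution, as a reader of a bulletin board learns her posts. The guarantee concerns what the controller holds after she leaves.

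## 4 From Pure Deletion-as-control to Differential Privacy

Let $A$ be the $m\times m$ lower-triangular matrix of ones, so that $Ax$ lists the prefix sums of $x$. Let $e_i$ be the $i$th unit vector, and write $|x|=\sum_ix_i$. For a random vector $\xi$, put
$$
\|\xi\|_{\max}=\mathbb E\max_i|\xi_i|,\qquad \|\xi\|_{\rm rms}=\max_i(\mathbb E\xi_i^2)^{1/2}.
$$
The symbol $\star$ stands for either subscript.

**Theorem 4.1.** *Let $\mathsf C$ be an $(\epsilon,0)$-compliant counter, and let $m=\lfloor\epsilon k/4\rfloor\ge1$. There is a random vector $\nu\in\mathbb Z^m$ such that $\nu+Ae_i\approx_{2\epsilon,0}\nu$ for every $i$, and*
$$
\|\nu\|_\star\le2\,\mathrm{err}_\star(k)+8/\epsilon .
$$

We combine this with the following known bounds.

**Fact 4.2.** *Let $\mathcal M:\{0,1\}^m\to\mathbb R^m$ be $(\frac12,0)$-differentially private. Then $\max_x\|\mathcal M(x)-Ax\|_{\max}=\Omega(\log^2m)$* [BDL26, Theorem 2; HL26]*, and $\max_x\|\mathcal M(x)-Ax\|_{\rm rms}=\Omega(\log^{3/2}m)$* [HL26].

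**Proof of the lower bounds in Theorem 1.1(1).** Let $r=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. The mechanism $x\mapsto Ax+\nu/r$ is $(\frac12,0)$-private. Its error is at most $16\epsilon\,\mathrm{err}_\star(k)+64$. Apply Fact 4.2, taking $C$ large enough to absorb the additive constant. ∎

The main step toward Theorem 4.1 is a one-sided privacy guarantee, proved in Section 4.1.

**Lemma 4.3.** *There are distributions $P_x$ on $\{0,\dots,k\}^m$, indexed by $x\in\mathbb Z_{\ge0}^m$, such that:*

1. *$P_x(v)\le e^\epsilon P_{x+e_i}(v)$ for all $x,i,v$;*
2. *if $|x|\le k$ and $V\sim P_x$, then $\|V-Ax\|_\star\le\mathrm{err}_\star(k)+1$.*

**Proof of Theorem 4.1.** Draw $G\in\mathbb Z_{\ge0}^m$ with probability $\pi(x)\propto e^{-\epsilon|x|}$. Then draw $V\sim P_G$, and set $\xi=V-AG$. By Lemma 4.3(1),
$$
\Pr[\xi=z-Ae_i]\ge\sum_x\pi(x+e_i)\,P_{x+e_i}(z+Ax)\ge e^{-2\epsilon}\Pr[\xi=z].
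$$
Let $\nu=\xi-\xi'$, where $\xi'$ is an independent copy. Conditioning on $\xi'$ shows that $\nu$ satisfies the same inequality. Since $\nu$ is symmetric, it also satisfies it with $+Ae_i$ in place of $-Ae_i$. This proves indistinguishability.

When $|G|>k$, every coordinate of $\xi$ has absolute value at most $|G|$. Now $\mathbb Ee^{\epsilon|G|/2}=(1+e^{-\epsilon/2})^m\le2^m$, and $z^2\le9e^{z/4}$ for $z\ge0$. Therefore
$$
\mathbb E\big[|G|^2;\ |G|>k\big]\le9\epsilon^{-2}\,2^me^{-\epsilon k/4}\le9\epsilon^{-2}.
$$
With Lemma 4.3(2), this gives $\|\xi\|_\star\le\mathrm{err}_\star(k)+1+3/\epsilon$. The triangle inequality finishes the proof. ∎

### 4.1 Measurements that the state remembers

Definition 2.1 constrains the state, whereas accuracy constrains the answers. A controller might add fresh noise to every answer and change its state on every message. We need a quantity that the environment can observe and that can also be recovered from the state.

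Fix a large integer $h$, and clip all answers to $[0,k]$. Each of the following operations uses an ID drawn independently and uniformly from a set of size $4^h$.

- A *visit* is a join followed by a delete.
- An *idle* is a delete alone.
- A *read* is a single read.

Nobody is registered between these operations, so only visits are departures. A *probe* repeatedly flips a fair coin. It performs an idle on heads, and on the first tails it performs a read and stops.

A *measurement* first chooses $w\in\{1,2,4,\dots,2^{h-1}\}$ uniformly. It then chooses $b\in\{0,\dots,2^{h-1}/w-1\}$ and $o\in\{0,1/w,\dots,(w-1)/w\}$ uniformly. It runs $(2b+1)w$ probes and returns
$$
\lfloor o+\text{the mean of the last }w\text{ answers}\rfloor .
$$
To *replay* the measurement from a state $s$, start a copy of $\mathsf C$ in $s$ with a fresh tape. Run $w$ fresh probes, and round their mean with the same offset $o$. Put $\eta=k/\sqrt h$.

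**Claim 4.4.** *From any starting state, perform a measurement. A replay from the resulting state disagrees with it with probability at most $\eta$. If an idle precedes the replay, the probability is at most $2\eta$.*

**Proof.** Because the tape is read once, the replay can be coupled with the next $w$ probes of the original run. Fix the answers to the first $2^h$ probes; they are independent of $(w,b,o)$. Let $\mu_-$ and $\mu_+$ be the means over the two adjacent windows.

By orthogonality of the Haar basis, $\sum_w\mathbb E_b\big[((\mu_--\mu_+)/2)^2\big]$ is the empirical variance of the answers. That variance is at most $k^2/4$. Thus $\mathbb E|\mu_--\mu_+|\le\eta$. The random offset separates the two means with probability at most $|\mu_--\mu_+|$, which proves the first statement.

An idle followed by a replay is distributed as a replay conditioned on its first coin being heads. That event has probability $1/2$, which proves the second. ∎

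**Proof of Lemma 4.3.** The experiment for $x$ has $m$ stages. Stage $i$ performs $x_i$ visits and then a measurement with result $V_i$. Let $P^h_x$ be the law of $(V_1,\dots,V_m)$.

Conditioned on the experiment's own choices, the message sequence is fixed. When $|x|\le k$, clipping and averaging do not increase either error measure, and rounding adds at most $1$. So $P_x^h$ has property (2).

Fix $x,i,v$. Fix also the experiment's choices up to the end of the visits in stage $i$. These determine a message sequence $q$. For $l<i$, let $q^l$ be its prefix ending with measurement $l$.

Consider the environment that sends $q$ and checks each measurement as it finishes. At the first $l<i$ with $V_l\ne v_l$, it tells the subject to delete without joining. If there is no mismatch, it finishes $q$ and tells her to join and then delete.

Define a randomized test on tapes $r$. For each $l<i$, replay measurement $l$ from $\mathsf C(q^l;r)$. From $\mathsf C(q;r)$, run the remainder of the experiment for $x$ with fresh randomness, starting at measurement $i$. Accept if the $m$ results are $v_1,\dots,v_m$.

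We now average over the fixed choices and a uniformly random ID for the subject. We discard the cases in which her ID appears in $q$. These have probability at most $\eta'=(2|x|+2m2^h)/4^h$.

On a uniform tape, the replays all agree with the original measurements except with probability $m\eta$. So the test accepts with probability at least $P^h_x(v)-m\eta-\eta'$.

Now apply the test to $R'$. Suppose the environment stopped at measurement $l$. Then $\mathsf C(q^l;R')$ is almost surely the real state after that measurement and an idle. Acceptance requires a replay from this state to return $v_l\ne V_l$. By Claim 4.4, these cases contribute at most $2m\eta$ in total.

Suppose instead that there was no mismatch. Then $\mathsf C(q;R')$ is the real state after one extra visit in stage $i$. This case contributes at most $P^h_{x+e_i}(v)$.

Since $R'\approx_{\epsilon,0}R$ for each retained choice,
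$$
P^h_x(v)-m\eta-\eta'\le e^\epsilon\big(P^h_{x+e_i}(v)+2m\eta\big).
$$
There are countably many $x$, and the outcomes lie in one finite set. So all the $P_x^h$ converge along some sequence $h\to\infty$. Both $\eta$ and $\eta'$ tend to zero, and the limits have properties (1) and (2). ∎

## 5 A Lower Bound for Approximate Deletion-as-control

The preceding proof uses a separate attack for each outcome $v$, which would cost an additive $\delta$ per outcome. We now use attacks that depend on a single bit of the past. The resulting theorem implies the lower bound in Theorem 1.1(2).

**Theorem 5.1.** *Let $\beta=\epsilon+4\delta$, $B=\lceil1/\beta\rceil$, and $m=\lfloor k/B\rfloor\ge1$. Every $(\epsilon,\delta)$-compliant counter has*
$$
\mathrm{err}_{\rm rms}(k)\ge\frac{\ln m}{50\pi\beta}.
$$
*This holds already for sequences with $m$ reads and at most $k$ delete messages.*

As before, answers are clipped to $[0,k]$.

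**Claim 5.2.** *Fix a message sequence $q$ and an ID not appearing in it. Let $s^1$ be the state after $q$ and a visit on that ID, and let $s^0$ be the state after $q$ and an idle on it. Let $f\in\{\pm1\}$ be a function of the answers to $q$, and let $\psi$ be a randomized $\{\pm1\}$-valued test on states. Then*
$$
\big|\mathbb E[f\,\psi(s^1)]-\mathbb E[f\,\psi(s^0)]\big|\le2\beta .
$$

**Proof.** Consider two environments that send $q$ and then have the subject delete. In the first she joins beforehand exactly when $f=1$. In the second she joins exactly when $f=-1$. Let $p_+$ and $p_-$ be the respective probabilities that $\psi$ returns $1$ on the final state. The difference in the claim equals $2(p_+-p_-)$.

Both environments send the same $q$. Let $p_0$ be the probability that $\psi(\mathsf C(q;R))=1$ for uniform $R$. Definition 2.1 gives
$$
p_-\ge e^{-\epsilon}p_0-2\delta,\qquad1-p_+\ge e^{-\epsilon}(1-p_0)-2\delta .
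$$
Adding, $p_+-p_-\le1-e^{-\epsilon}+4\delta\le\beta$. The other direction is symmetric. ∎

**Proof of Theorem 5.1.** For $x\in\{0,\dots,B\}^m$, form a sequence of $m$ blocks. Block $i$ consists of $x_i$ visits, then $B-x_i$ idles, then a read. Each position has its own fixed ID. Let $Y$ be the vector of answers. The sequences for $x$ and $x+e_i$ differ only by turning one idle into a visit.

Let $w=3/(8\beta)\ge1$, and let $\mathrm{tri}(z)=\mathrm{dist}(z,2w\mathbb Z)/w\in[0,1]$. Let $\mathrm{sq}(z)$ be $1$ if $z\bmod2w\in[0,w)$ and $-1$ otherwise. For $o$ uniform in $[0,2w)$,
$$
\mathbb E_o[\mathrm{sq}(o-z_1)\,\mathrm{sq}(o+z_2)]=1-2\,\mathrm{tri}(z_1+z_2).
$$

Any affine function $U(Y)$ splits as $z_1+z_2$, where $z_1$ depends on the answers before the changed position and $z_2$ on those after it. A test on the state can generate the later answers by running the rest of the sequence. Applying Claim 5.2 for each $o$ and averaging gives
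$$
\big|\mathbb E_{x+e_i}\mathrm{tri}(U(Y))-\mathbb E_x\mathrm{tri}(U(Y))\big|\le\beta . \tag{3}
$$

Now draw $x$ uniformly from $\{0,\dots,B-1\}^m$, and let $\xi=Y-Ax$. Fix $i$ and a vector $\theta$ with $\langle\theta,Ae_i\rangle=1$. Apply (3) to $U(Y)=\langle\theta,Y-Ax\rangle+(w-1)/2$, and average over $x$. The laws of $x$ and $x+e_i$ are at total variation distance $1/B\le\beta$. Hence
$$
\mathbb E\,\Phi(\langle\theta,\xi\rangle)\le2\beta w=\tfrac34,
\qquad\text{where}\quad
\Phi(z)=w\Big[\mathrm{tri}\big(z+\tfrac{w+1}2\big)-\mathrm{tri}\big(z+\tfrac{w-1}2\big)\Big].
$$
The function $\Phi$ equals $1$ for $|z|\le(w-1)/2$, is $2$-Lipschitz, and is at least $-1$. It follows that $\Phi(z)\ge1-4|z|/(w+1)$. Therefore
$$
\mathbb E|\langle\theta,\xi\rangle|\ge\frac{w+1}{16}\ge\frac1{50\beta}. \tag{4}
$$

For $\eta>0$, let $\Sigma=\mathbb E[\xi\xi^\top]+\eta I$ and $\kappa_i=(Ae_i)^\top\Sigma^{-1}Ae_i$. Taking $\theta=\Sigma^{-1}Ae_i/\kappa_i$ gives $\mathbb E\langle\theta,\xi\rangle^2\le1/\kappa_i$. By (4), $\kappa_i\le(50\beta)^2$ for every $i$. The nuclear norm of $A$ thus satisfies
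$$
\|A\|_{\rm nuc}\le\|\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}A\|_F\le50\beta m\sqrt{\mathrm{err}_{\rm rms}(k)^2+\eta}.
$$
The singular values of $A$ are $\big(2\sin\frac{(2i-1)\pi}{4m+2}\big)^{-1}\ge m/(\pi i)$ for $i=1,\dots,m$ [HUU23]. So $\|A\|_{\rm nuc}\ge(m\ln m)/\pi$. Let $\eta\to0$. ∎

## 6 Conclusion

Under deletion-as-control, the error of an all-time sum is governed by the number of people who have left. The age of the service, its number of current users and the frequency of its reports play no role. For pure compliance, $k$ deletions cost a counter as much as $\Theta(\epsilon k)$ time steps cost a differentially private one.

For $\delta>0$, we have not determined the optimal maximum error or the exact dependence on $\delta$. It is also open whether the dependence on time can be removed for learning tasks that do not reduce to sums of fixed contributions.

## Appendix A: Translating the Noise

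**Proof of Lemma 3.2.** Let $\Lambda(\zeta)$ be the likelihood ratio of the law of $\zeta+H$ to that of $\zeta$. It is a finite product. Translation by any integer multiple of $H$ fixes $N_1,\dots,N_j$, and so preserves $F$. Thus
$$
\mathbb E[\mathbf 1_Ff(\zeta+H)]=\mathbb E[\mathbf 1_Ff(\zeta)\Lambda(\zeta)].
$$
Put $\theta=pw\le3$. It suffices to show that $\mathbb E[\mathbf 1_F\Lambda;\ \Lambda>e^\theta]\le\delta\Pr[F]$.

If $\delta=0$, each $H_n(a)$ changes the log-probability by at most $\|a\|_1/(\Delta M)$. So $\Lambda\le e^\theta$ everywhere.

If $\delta>0$, let $|H|$ be the Euclidean norm of $H$ after dividing each entry at level $\ell$ by $\sigma_\ell$. Then $|H_n(a)|\le\|a\|_2/(\Delta M\sqrt{2g})$, so $|H|\le\theta/\sqrt{2g}$. For an integer $\alpha\ge1$, complete the square as in [CKS20] and translate by the integer vector $\alpha H$. This gives
$$
\mathbb E[\mathbf 1_F\Lambda^\alpha]=\Pr[F]\,e^{\alpha(\alpha-1)|H|^2/2}.
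$$
Take $\alpha=\lfloor2g/\theta\rfloor\ge2$, so that $\alpha|H|^2\le\theta$. Then
$$
\mathbb E[\mathbf 1_F\Lambda;\ \Lambda>e^\theta]\le e^{-(\alpha-1)\theta}\,\mathbb E[\mathbf 1_F\Lambda^\alpha]\le e^{-(\alpha-1)\theta/2}\Pr[F]\le e^{\theta-g}\Pr[F]\le\delta\Pr[F].\qquad∎
$$

## Appendix B: The Queue Coupling Lemma

**Proof of Lemma 3.3.** Let $\mu=2p/(1+p)$, and let $\rho(n)=2^{-n-1}$ for $n\ge0$. Start a queue with length $Q_0\sim\rho$. In step $t$, an arrival occurs with probability $p$; call its indicator $X'_t$. Then, if the queue is nonempty, a service occurs with probability $\mu$; call its indicator $X_t$. All the underlying coins are independent, and $Q_t=Q_{t-1}+X'_t-X_t$.

*Reversal.* Steps with $X'_t=X_t$ leave the length unchanged. The remaining steps satisfy
$$
\rho(n)\,p(1-\mu)=\rho(n+1)\,(1-p)\mu .
$$
Multiplying along a path shows that
$$
\big(Q_0;\ (X'_1,X_1),\dots,(X'_t,X_t)\big)\quad\text{and}\quad\big(Q_t;\ (X_t,X'_t),\dots,(X_1,X'_1)\big)
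$$
have the same law. In other words, the reversed process is the same queue with arrivals and services exchanged. In particular, $X_1,\dots,X_t$ are independent Bernoulli$(p)$ variables, and $Q_t\sim\rho$ is independent of them. This is Burke's theorem.

*The kernel.* Draw $j_0$ independently of the queue, and form two schedules
$$
\mathbf c=(j_0,X_1,X_2,\dots),\qquad\mathbf c'=(j_0+Q_0,X'_1,X'_2,\dots).
$$
The first has the true law of the schedule. Their prefixes of length $t$ satisfy $j(\mathbf c'_t)-j(\mathbf c_t)=Q_t$. Let $\Gamma_t$ be the event that $Q_t=1$ and $t-u(\mathbf c'_t)\le M$.

Condition on $\mathbf c_t=c$. This fixes the arrivals of the reversed queue, but not its initial length or its service coins. The initial length is $1$ with probability $1/4$. If $t\le M$, this already implies $\Gamma_t$.

If $t>M$, note that a reversed queue starting at $1$ stays nonempty until its first service. That service occurs within $M$ steps with probability $1-(1-\mu)^M\ge1-e^{-1}$. When it does, $X'_i=1$ for some $t-M<i\le t$. In both cases,
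$$
\Pr[\Gamma_t\mid\mathbf c_t=c]\ge\tfrac14(1-e^{-1})>\tfrac18 .
$$
Define $K(c'\mid c)=\Pr[\mathbf c'_t=c'\mid\mathbf c_t=c,\ \Gamma_t]$. Property (1) holds by construction, and
$$
P(c)\,K(c'\mid c)\le8\Pr[\mathbf c_t=c,\ \mathbf c'_t=c'].
$$

*Stopping.* The arrivals after step $t$ are Bernoulli$(p)$ and independent of $(\mathbf c_t,\mathbf c'_t)$. So, for $c$ of length $t$,
$$
\sum_{c'}P(c)\,K(c'\mid c)\,\psi(c')\le8\,\mathbb E\big[\psi(\mathbf c');\ \mathbf c_t=c\big].
$$
As $c$ ranges over a prefix-free set, the events on the right are disjoint. The sum in property (2) is therefore at most $8\,\mathbb E\psi(\mathbf c')$.

Finally, the coins of $\mathbf c'$ have the correct law and are independent of its first entry. That entry satisfies
$$
\frac{\Pr[j_0+Q_0=j]}{\Pr[j_0=j]}\le\sum_{n\ge0}2^{-n-1}\Big(\frac43\Big)^n=\frac32 .
$$
Hence $\mathbb E\psi(\mathbf c')\le\frac32\,\mathbb E\psi$, which proves property (2). ∎
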